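# MaxElim: Eliminating Variables from Conjunctions of Linear Real Constraints in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FMplex method of Nalbach, Promies, Ábrahám and Kobialka eliminates $n$ variables from $m$ linear real constraints by constructing $O(n\cdot m^{n+1})$ rows. We lower the cost of this elimination problem from singly exponential to polynomial in the input length. For weak constraints, our result is a single inequality built from addition, rational multiples and $\max$, with common subterms shared. Strict inequalities require one further atom. We also show that terms with $m^{O(1)}2^{O(\sqrt{n\log n})}$ operations exist however large the coefficients are. Neither bound can be met in the output format of FMplex.

## 1 Introduction

Quantifier elimination for *linear real arithmetic (LRA)* is a basic operation in program analysis and automated reasoning. Its central case is an existentially quantified conjunction, which describes the projection of a polyhedron. The satisfiability of a conjunction can be decided in polynomial time [7], but the general elimination methods are far more expensive. *Fourier-Motzkin elimination (FM)* is doubly exponential, and *virtual substitution* [10] is singly exponential. The *FMplex* method constructs $O(n\cdot m^{n+1})$ rows to eliminate $n$ variables from $m$ constraints [13, Theorem 4], [15, Theorem 3.7]. Later work extracts a single conjunction from its result [14] or exploits small treewidth [18].

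All these methods return Boolean combinations of linear constraints, a format in which exponential size is unavoidable. We allow $\max$ inside terms and write each common subterm only once. The result is still a quantifier-free LRA formula in the sense of SMT-LIB, using `let` and `ite`. It can be negated at no cost and evaluated in one pass. Recent circuit constructions [3, 4, 8] give short formulas of this kind for special matrices, such as totally unimodular ones. For general matrices, the construction in [8] leaves a linear program inside the output.

We obtain the following results.

- A deterministic method, *MaxElim*, which eliminates any number of variables from any conjunction of LRA constraints in *polynomial time* (Theorem 4).
- A bound in the parameters used for FMplex: $m^{O(1)}2^{O(\sqrt{n\log n})}$ operations suffice, independently of the coefficients (Theorem 6).
- Lower bounds showing that both results fail for Boolean combinations of linear constraints, and that the second also fails if $\max$ is allowed but sharing is not (Theorem 7).

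Section 2 fixes the notation. Section 3 solves the problem by a program with case distinctions, and Section 4 removes these distinctions and proves the upper bounds. Section 5 contains the lower bounds and the comparison with earlier work. Section 6 concludes.

## 2 Preliminaries

**Vectors and Matrices.** We write $[k]=\{1,\dots,k\}$, $E$ for the identity matrix and $e_i$ for the $i$th unit vector. For $I\subseteq[m]$, let $\bar I=[m]\setminus I$, let $\chi_I$ be the indicator vector of $I$, and let $A[I]$ consist of the rows of $A$ indexed by $I$. We put $\mathbf 1=\chi_{[m]}$. The maximum norm is $\|\cdot\|$ and the sum norm is $\|\cdot\|_1$.

**Linear Constraints.** We fix $A\in\mathbb Q^{m\times n}$ and treat the right-hand side of $Ax\le b$ as a vector of real parameters. If a conjunction has free variables $y$, we move them to the right and finally substitute the resulting affine terms for $b$. After rescaling $x$, the entries of $A$ are integers of absolute value at most an integer $a\ge1$. For $S\subseteq[m]$, the system $Ax\le_S b$ has strict inequalities in the rows $S$ and weak ones elsewhere.

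**Farkas Vectors.** Let $\mathcal F$ contain the primitive integer vector on each extreme ray of the cone $\{f\ge0\mid A^Tf=0\}$. Such a vector has at most $n+1$ non-zero entries, each at most $n!\,a^n$ by Cramer's rule. Hence
$$\|f\|_1\le\kappa:=(n+1)!\,a^n\qquad(f\in\mathcal F).$$
We say that $f$ *meets* $S$ if $f_i>0$ for some $i\in S$. Let $\mathcal F_I$ consist of those $f\in\mathcal F$ that do not meet $\bar I$. These sets occur only in proofs and are never computed.

We rely on two classical theorems; see [16].

**Theorem 1 (Farkas, Motzkin).** *The system $Ax\le_S b$ is satisfiable if and only if $f\cdot b\ge0$ for all $f\in\mathcal F$, with strict inequality whenever $f$ meets $S$. For the subsystem with rows $I$, the same holds with $\mathcal F_I$.*

**Theorem 2 (Khachiyan [7]).** *The satisfiability of weak linear inequalities with integer data is decidable in polynomial time.*

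### 2.1 Programs and Max-Terms

**Definition 1.** A *program* is a sequence of instructions, each of which computes one of
$$u+v,\qquad c\cdot u\ \ (c\in\mathbb Q\text{ fixed}),\qquad \max(u,v),\qquad \operatorname{sel}(u,v):=\begin{cases}v&u>0\\0&u\le0\end{cases}$$
from inputs or earlier values $u,v$. The first argument of $\operatorname{sel}$ is its *guard*. The *size* of a program is its number of instructions. Its *length* also counts the bits of its constants. A *max-term* is a program with one output and without $\operatorname{sel}$.

Max-terms can express subtraction, $\min$ and $\|\cdot\|$. Every program maps the zero input to zero.

**Example 1.** A single variable with lower bounds $l_i$ and upper bounds $u_j$ is eliminated by $\max_i l_i-\min_j u_j\le0$. This inequality replaces all cases that FMplex distinguishes. However, the step cannot be repeated, because the remaining variables now occur inside $\max$ and $\min$.

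**Lemma 1.** *For every program one can compute in polynomial time positive integers $D\le h\le2^{O(\mathrm{length})}$ with the following property. On every input $z$, each value equals $\nu\cdot z/D$ for an integer vector $\nu$ with $\|\nu\|_1\le h$. The vector $\nu$ may depend on $z$, but it involves only the inputs from which that value is computed.*

*Proof.* Start with $D=h=1$ and use induction over the instructions. An addition doubles $h$. A multiplication by $c'/c''$, with integers $c'$ and $c''>0$, multiplies $D$ by $c''$ and $h$ by $\max(|c'|,c'')$. The instructions $\max$ and $\operatorname{sel}$ return an earlier value or zero. ∎

Given a value $M>0$, we represent a truth value by a *flag* in $\{0,M\}$. The operations $\min$, $\max$ and $u\mapsto M-u$ then simulate any Boolean circuit with linear overhead.

## 3 Variable Elimination by Deleting Rows

By Theorem 1, a row is irrelevant for a given $b$ if every Farkas vector using it has $f\cdot b>0$. Following Tardos [17], we find such a row by an approximate computation and delete it. Before each step we remove the part of $b$ that a translation of $x$ can absorb. The precision is measured relative to what remains, so that arbitrarily small violations eventually become visible.

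### 3.1 Approximate Tests

**Definition 2 (Tester).** Let $\Lambda=7m\kappa^2$. A *tester* for $A$ is a program $T(z,M)$ such that, whenever $M>0$ and $\|z\|\le\Lambda M$, its output is $M$ (*accept*) or $0$ (*reject*), and

1. if $Ax\le z$ is satisfiable, then $T$ accepts;
2. if $T$ accepts, then $Ax\le z+M\mathbf 1$ is satisfiable.

In particular, acceptance implies
$$f\cdot z\ge-\kappa M\quad\text{for all }f\in\mathcal F.\tag{1}$$

**Lemma 2.** *A tester for $A$ can be constructed in polynomial time.*

*Proof.* Let $\ell$ be minimal with $2^\ell\ge2\Lambda+1$. For each $i\in[m]$, start with $u:=z_i+(\Lambda+1)M$, so that $0<u\le2^\ell M$. For $k=\ell-1,\dots,0$ compute
$$\eta_k:=\operatorname{sel}(u-2^kM,\,M),\qquad u:=u-2^k\eta_k.$$
After step $k$ we have $0<u\le2^kM$. Thus the flags $\eta_k$ are the binary digits of $\lceil z_i/M\rceil+\Lambda$.

By Theorem 2 and the standard simulation of Turing machines by circuits, we can construct in polynomial time a Boolean circuit that decides from these digits whether $Ax\le\lceil z/M\rceil$ is satisfiable. We simulate it on flags. Both conditions follow from $z\le M\lceil z/M\rceil\le z+M\mathbf 1$. ∎

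### 3.2 Residuals

A program cannot multiply two of its values. It can nevertheless multiply a value by a determinant, using Le Verrier's method. For a $d\times d$ matrix $C$, let $c_k(C)$ be the $k$th elementary symmetric function of its eigenvalues. Thus $c_0(C)=1$ and $c_d(C)=\det C$.

**Lemma 3.** *Suppose a program computes $v\mapsto Cv$, where $C$ may depend on further inputs. Then $d^{O(1)}$ copies of it and $d^{O(1)}$ linear instructions compute $u\mapsto(c_0(C)u,\dots,c_d(C)u)$ for $u\in\mathbb R$.*

*Proof.* For $j\le d$, the value $\operatorname{tr}(C^j)u=\sum_i\big(C^j(ue_i)\big)_i$ requires at most $d^2$ copies. Newton's identities give the desired values one after another:
$$c_k(C)u=\frac1k\sum_{j=1}^k(-1)^{j-1}\operatorname{tr}(C^j)\,\big(c_{k-j}(C)u\big).\qquad∎$$

For $I\subseteq[m]$, let $\Pi_I$ be the orthogonal projection onto
$$W_I:=\{v\in\mathbb R^m\mid A^Tv=0,\ v_i=0\text{ for }i\notin I\}.$$
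Note that $\mathcal F_I\subseteq W_I$, and that $\Pi_J\Pi_I=\Pi_J$ for $J\subseteq I$.

**Lemma 4.** *For each $I$ there is an integer matrix $Q_I$ which is a positive multiple of $\Pi_I$ and whose rows have sum norm at most $\tau:=m(mna^2+m)^m$. One can construct in polynomial time a program of size $m^{O(1)}$ which computes $Q_Ir$ from $r\in\mathbb R^m$, $M>0$ and the flags $\phi=M\chi_I$. All its guards evaluate to integer multiples of $M$.*

*Proof.* The integer matrix $G=AA^T+\operatorname{diag}(\chi_{\bar I})$ is positive semidefinite and has kernel $W_I$. Let $\theta_1,\dots,\theta_\rho$ be its non-zero eigenvalues, with multiplicity. The integers $c_k=c_k(G)$ are positive for $k\le\rho$ and zero for $k>\rho$. Put
$$Q_I:=\sum_{k=0}^{\rho}c_k(-G)^{\rho-k}=\prod_{k=1}^{\rho}(\theta_kE-G)=c_\rho\Pi_I,$$
where the last equality is checked on eigenvectors. The entries of $\Pi_I$ have absolute value at most $1$, and each $\theta_k$ is at most $\operatorname{tr}G\le mna^2+m$. This gives the norm bound.

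We compute $v\mapsto Gv$ by $(Gv)_i=(AA^Tv)_i+v_i-\operatorname{sel}(\phi_i,v_i)$. Lemma 3 then provides all $c_kM$ and $c_kr$. Starting from $v^{(0)}=r$, compute componentwise
$$v^{(k)}:=v^{(k-1)}+\operatorname{sel}\big(c_kM,\ c_kr-Gv^{(k-1)}-v^{(k-1)}\big),\qquad k\in[m].$$
For $k\le\rho$ this is Horner's rule, and afterwards nothing changes. Hence $v^{(m)}=Q_Ir$. The only guards are the $\phi_i$ and the $c_kM$. ∎

### 3.3 The Algorithm

Let $\alpha=3m\kappa$ and $\gamma=6m\kappa^2$. The following algorithm deletes a row if the tester still accepts after that row has been tightened. Deleted rows are disabled by a large right-hand side. The algorithm is correct for every fixed rational *perturbation* $p\in[0,1]^m$, a freedom that we use in Section 4.

> **Algorithm 1:** $\mathtt{Prune}_p(b)$
>
> Set $I:=[m]$, $r:=Q_{[m]}b$ and $w:=0$. Repeat the following *round* $m$ times.
>
> 1. $M:=\|r\|$ and $g:=\alpha r+Mp$
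> 2. $J:=\{i\in I\mid T(g-3\kappa Me_i+\gamma M\chi_{\bar I},\,M)=0\}$
> 3. $w:=\max\big(w,\ T(-3\kappa M\chi_S+\gamma M\chi_{\bar J},\,M)\big)$
> 4. $r:=Q_Jr$ and $I:=J$
>
> Return $(\|r\|,w)$.

We write this as a program by representing $I$ and $J$ by flags $\phi=M\chi_I$ and $\psi=M\chi_J$. In the first round $\phi_i:=M$. In later rounds $\phi_i:=\operatorname{sel}(\psi_i,M)$, with $\psi$ taken from the previous round. Line 2 runs the tester for all $i\in[m]$ and sets $\psi_i:=\min(\phi_i,M-T(\dots))$. Line 4 uses Lemma 4, and the initialization multiplies by a constant matrix.

A round is *active* if $M>0$. Once $r=0$, all further values of the program are zero, except that $w$ is retained.

**Example 2.** Consider $x\le0$, $-x\le\delta$, $x\le1$, with $p>0$ and very small $|\delta|$. Initially $r=(\delta-1,\,1+2\delta,\,2+\delta)$. The first round deletes only the third row, after which $r$ is a positive multiple of $(\delta,\delta,0)$. For $\delta=0$ we are done. Otherwise the second round works at the scale $|\delta|$. It deletes both remaining rows if $\delta>0$, and neither if $\delta<0$.

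**Lemma 5.** *Both outputs of $\mathtt{Prune}_p(b)$ are non-negative, and the following hold.*

1. *The first output is zero if and only if $Ax\le b$ is satisfiable.*
2. *Suppose that $Ax\le b$ is satisfiable and some $f\in\mathcal F$ meets $S$. Then the second output is positive if and only if $Ax\le_Sb$ is satisfiable.*

*Proof.* We show that two invariants hold initially and after every active round:

- (I1) $r$ is a positive multiple of $\Pi_Ib$;
- (I2) $f\cdot b>0$ for all $f\in\mathcal F\setminus\mathcal F_I$.

Both hold initially. By (I1), $f\cdot r$ and $f\cdot b$ have the same sign for $f\in\mathcal F_I$. Moreover, $r$ vanishes outside $I$. Every vector passed to the tester therefore has norm at most $\max(\alpha+1+3\kappa,\gamma+1)M\le\Lambda M$, so Definition 2 applies.

*Preservation.* Invariant (I1) is preserved because $J\subseteq I$. For (I2), let $f\in\mathcal F_I\setminus\mathcal F_J$. Then $f_i\ge1$ for some $i\in I\setminus J$. The vector $z$ tested for $i$ was accepted, so (1) gives
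$$-\kappa M\le f\cdot z\le\alpha f\cdot r+\kappa M-3\kappa M.$$
Thus $f\cdot r>0$, and hence $f\cdot b>0$.

*Progress.* Suppose that $Ax\le b$ is satisfiable. We claim that every active round deletes a row. By (I1) and Theorem 1, $A[I]x\le r[I]$ has a solution. Let $\xi\ge0$ be its slack vector, extended by zeros outside $I$. Then $v\cdot\xi=v\cdot r$ for all $v\in W_I$. Taking $v=r$ yields
$$M^2\le r\cdot r=r\cdot\xi\le mM\|\xi\|,$$
so $\xi_i\ge M/m$ for some $i\in I$. Let $z$ be the vector tested for this $i$. For $f\in\mathcal F_I$,
$$f\cdot z\ge\alpha f\cdot\xi-3\kappa Mf_i\ge f_i(\alpha M/m-3\kappa M)=0.$$
For $f\in\mathcal F\setminus\mathcal F_I$ we have $f\cdot\chi_{\bar I}\ge1$, so $f\cdot z\ge(\gamma-\alpha\kappa-3\kappa^2)M\ge0$. By Theorem 1 the tester accepts, and $i\notin J$.

*Claim 1.* If $r$ becomes zero, then at the first such moment $f\cdot b=0$ on $\mathcal F_I$. Together with (I2), this shows that $Ax\le b$ is satisfiable. Conversely, let the system be satisfiable. If some round is inactive, the final $r$ is zero. If all $m$ rounds are active, then finally $I=\emptyset$, and again $r=0$.

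*Claim 2.* In an active round, the test in line 3 accepts exactly if no $f\in\mathcal F_J$ meets $S$. Indeed, such an $f$ has $f\cdot z\le-3\kappa M$, which violates (1). If there is none, then $f\cdot z=0$ on $\mathcal F_J$, and $f\cdot z\ge(\gamma-3\kappa^2)M\ge0$ on the rest of $\mathcal F$.

If $w>0$, this test accepted in some active round. By (I2), every $f$ meeting $S$ then has $f\cdot b>0$, so $Ax\le_Sb$ is satisfiable.

Conversely, let $Ax\le_Sb$ be satisfiable, and consider the first moment with $r=0$. Since $f\cdot b=0$ on $\mathcal F_I$, no element of $\mathcal F_I$ meets $S$. In particular $I\ne[m]$. This moment is therefore the end of an active round with $J=I$, whose line 3 made $w$ positive. ∎

## 4 MaxElim as Quantifier Elimination Procedure

It remains to remove the discontinuous operation $\operatorname{sel}$. For a constant $R>0$ and $u^+=\max(u,0)$, define
$$\operatorname{clip}_R(u,v):=\max\big(-Ru^+,\ \min(v,Ru^+)\big).$$
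This agrees with $\operatorname{sel}(u,v)$ whenever
$$u\le0\quad\text{or}\quad|v|\le Ru.\tag{2}$$
For a single perturbation, a positive guard may be arbitrarily small. We construct a short list of perturbations such that, for every $b$, most of them avoid this problem.

### 4.1 Avoiding Small Guards

There are exponentially many integer linear forms of bounded norm, but at any fixed point their values occupy few orders of magnitude. The proof is an argument by successive minima.

**Lemma 6.** *Let $b\in\mathbb R^d$, let $H\ge1$ be an integer, and put $\Gamma=dH^d$ and*
$$V=\{|\lambda\cdot b|\mid\lambda\in\mathbb Z^d,\ \|\lambda\|_1\le H\}\setminus\{0\}.$$
*The quotients of two elements of $V$ are covered by at most $d^2$ intervals of the form $[\theta/\Gamma,\Gamma\theta]$ with $\theta>0$.*

*Proof.* Among the integer vectors of sum norm at most $H$, choose $\lambda_1,\dots,\lambda_d$ successively, where $\lambda_k$ minimizes $\sigma_k:=|\lambda_k\cdot b|$ outside the span of its predecessors. Then $\sigma_1\le\dots\le\sigma_d$.

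Let $\lambda$ be any of these integer vectors with $\lambda\cdot b\ne0$. Let $k$ be minimal such that $\lambda$ lies in the span of $\lambda_1,\dots,\lambda_k$. The choice of $\lambda_k$ gives $|\lambda\cdot b|\ge\sigma_k$. By Cramer's rule and Hadamard's inequality, the coordinates of $\lambda$ in the chosen basis have absolute value at most $H^d$. Hence $|\lambda\cdot b|\le\Gamma\sigma_k$, and in particular $\sigma_k>0$. We can therefore take for $\theta$ the quotients of two positive numbers among $\sigma_1,\dots,\sigma_d$. ∎

Let $U$ be the program formed by lines 2–4 of one round, without the maximum that updates $w$. Its inputs are $g,r,\phi,M$, and *it does not depend on $p$*. Let $D,h$ be its constants from Lemma 1, and put
$$H=2\alpha h\tau^m,\qquad\Gamma=mH^m,\qquad B=9H\Gamma^2,\qquad N=2m^3+1,\qquad R=4H^2B^{mN}.$$

**Definition 3 (MaxElim).** For $j\in[N]$ let $\varepsilon_j=B^{-j}$ and $p^{(j)}=(\varepsilon_j,\varepsilon_j^2,\dots,\varepsilon_j^m)$. Let $P_j$ be $\mathtt{Prune}_{p^{(j)}}$ with every $\operatorname{sel}$ replaced by $\operatorname{clip}_R$. Define $t(b)$ as the median of the first outputs of $P_1,\dots,P_N$, and $t'(b)$ as the median of their second outputs.

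A sorting network computes a median with $O(N^2)$ operations $\min$ and $\max$, so $t$ and $t'$ are max-terms.

**Lemma 7.** *For every $b\in\mathbb R^m$, we have $P_j(b)=\mathtt{Prune}_{p^{(j)}}(b)$ for at least $m^3+1$ indices $j\in[N]$.*

*Proof.* Apply Lemma 6 to $b$ and $H$. Call $j$ *bad* if, for some $i\in[m]$, a quotient of two elements of $V$ lies in $[\varepsilon_j^i/4,\,2H\varepsilon_j^i]$. For one of the at most $m^2$ numbers $\theta$, we then have
$$\theta/(2H\Gamma)\le\varepsilon_j^i\le4\Gamma\theta.$$
The two ends differ by the factor $8H\Gamma^2<B$. Each pair $(\theta,i)$ thus accounts for at most one $j$, and at most $m^3$ indices are bad.

Fix an index $j$ that is not bad, and write $\varepsilon=\varepsilon_j$ and $p=p^{(j)}$. We show that (2) holds at every $\operatorname{sel}$ in the run of $\mathtt{Prune}_p(b)$. By induction over the instructions, $P_j$ then computes the same values. In an inactive round all second arguments are zero, so we consider an active round.

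*Upper bound on the values.* The inputs of $U$ have absolute value at most $(\alpha+1)M$. By Lemma 1, all its values have absolute value at most $HM$. In particular, the next value of $M$ is at most $HM$. Since $R\ge H$, this settles the instructions that transfer the flags to the next round.

*Lower bound on the guards.* Let $u>0$ be a guard in $U$. We claim that
$$u\ge M\varepsilon^m/(4H).\tag{3}$$
In line 4, Lemma 4 gives $u\ge M$. In lines 2 and 3, the guard is computed from $g,\phi,M$ alone. As $\phi\in\{0,M\}^m$, Lemma 1 gives
$$Du=\nu\cdot g+\mu M,\qquad\nu\in\mathbb Z^m,\quad\mu\in\mathbb Z,\quad\|\nu\|_1+|\mu|\le h.$$
If $\nu=0$, then $u\ge M/D\ge M/H$. Otherwise let $i$ be the first index with $\nu_i\ne0$. Since $\varepsilon\le1/(2H)$,
$$\varepsilon^i/2\le|\nu\cdot p|\le H\varepsilon^i.$$

The vector $r$ arises from $b$ by applying at most $m$ matrices $Q_I$. Its entries, and hence also $M$, are therefore values at $b$ of integer forms of sum norm at most $\tau^m$. Consequently $M\in V$, and $\alpha\nu\cdot r+\mu M=\lambda\cdot b$ for an integer vector $\lambda$ with $\|\lambda\|_1\le H$. We obtain
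$$\frac{Du}M=\frac{\lambda\cdot b}M+\nu\cdot p.$$
Because $j$ is not bad, $|\lambda\cdot b|/M$ is smaller than $\varepsilon^i/4$ or larger than $2H\varepsilon^i$. In both cases $Du/M\ge\varepsilon^i/4$, which proves (3).

Finally, (3) and $\varepsilon\ge B^{-N}$ give $Ru\ge HM$. With the upper bound on the values, this is (2). ∎

### 4.2 Correctness and Complexity

**Theorem 3.** *Let $T$ be any tester for $A$, of size $s$. The max-terms $t,t'$ have size $O(m^5s)+m^{O(1)}$ and can be computed in time polynomial in the lengths of $A$ and $T$. For all $b\in\mathbb R^m$,*
$$\exists x.\ Ax\le_Sb\quad\equiv\quad\begin{cases}t(b)\le0&\text{if }Ax\le-\chi_S\text{ is satisfiable,}\\ t(b)\le0\ \wedge\ t'(b)>0&\text{otherwise.}\end{cases}$$
*The first case includes $S=\emptyset$.*

*Proof.* If more than half of $N$ numbers are zero, their median is zero. If more than half are positive, it is positive. By Lemma 7, both claims of Lemma 5 thus hold for the pair $(t,t')$. By Theorem 1, $Ax\le-\chi_S$ is satisfiable exactly if no $f\in\mathcal F$ meets $S$, and in that case strictness has no effect. This proves the equivalence.

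There are $N=O(m^3)$ copies with $m$ rounds each. A round contains $m+1$ testers and $m^{O(1)}$ further instructions, which gives the size. The numbers $\kappa,\tau,h$, and therefore $H$, have polynomially many bits. The constants $R$ and $\varepsilon_j^i$ have $O(m^5\log H)$ bits. Hence the construction takes polynomial time. ∎

**Theorem 4 (Complexity of MaxElim).** *Let $\varphi(x,y)$ be a conjunction of linear constraints with rational coefficients and relations in $\{=,\le,<,\ne\}$. A quantifier-free formula equivalent to $\exists x.\,\varphi$ can be computed in deterministic time polynomial in the length of $\varphi$. Its atoms compare max-terms, applied to affine terms in $y$, with zero. It consists of one atom if only $=$ and $\le$ occur, and of at most two atoms if $\ne$ does not occur.*

*Proof.* Replace each equation by two inequalities. If $\ne$ does not occur, combine Lemma 2 with Theorem 3, and use Theorem 2 to decide which case applies.

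Otherwise write $\varphi=\varphi_0\wedge\bigwedge_k u_k\ne0$, where $\varphi_0$ does not contain $\ne$. A non-empty convex set that is covered by finitely many affine subspaces lies in one of them. This gives the well-known equivalence (cf. [9])
$$\exists x.\,\varphi\ \equiv\ \bigwedge_k\Big(\exists x.\,(\varphi_0\wedge u_k<0)\ \vee\ \exists x.\,(\varphi_0\wedge-u_k<0)\Big).$$
The first part of the proof applies to each quantified formula on the right. ∎

### 4.3 A Bound Independent of the Coefficients

The bound for FMplex counts rows and ignores the lengths of their coefficients. The corresponding measure here is the size of a term. In Theorem 3, this size depends on the coefficients only through the tester. We now build a tester from a pivoting algorithm.

Consider $m$ weak inequalities in $d\ge2$ variables, together with the $d$ non-negativity constraints. A *basis* is a set of $d$ of these constraints that has a lexicographically smallest solution.

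**Theorem 5 (Clarkson [5]; Matoušek, Sharir and Welzl [12]).** *A randomized algorithm finds the lexicographically smallest solution of such a system, or reports unsatisfiability, in an expected number of $m^{O(1)}2^{O(\sqrt{d\log d})}$ steps. It accesses the numerical data only through two primitives. The first tests whether the smallest solution of a basis violates a further constraint. The second finds an optimal basis of these $d+1$ constraints, or reports that they are unsatisfiable.*

**Theorem 6.** *For $m,n\ge2$, every $A\in\mathbb Q^{m\times n}$ and every $S\subseteq[m]$, the equivalence of Theorem 3 holds with max-terms of size $m^{O(1)}2^{O(\sqrt{n\log n})}$. The implied constants are absolute.*

*Proof.* It suffices to give a tester of this size. Ours decides the satisfiability of $Ax\le z$ exactly. Substitute $x=x'-x''$ with $x',x''\ge0$. Write the resulting system, including non-negativity, as $\hat A\hat x\le\hat z$. It has $d=2n$ variables.

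*Reduction to signs of minors.* A set $\mathcal N$ of $d$ rows is a basis exactly if $\hat A[\mathcal N]$ is invertible and all columns of $-\hat A[\mathcal N]^{-1}$ are lexicographically positive. Its smallest solution is then $\hat A[\mathcal N]^{-1}\hat z[\mathcal N]$. By Cramer's rule, both this condition and the first primitive are decided by polynomially many signs of minors of $(\hat A\mid\hat z)$. For the second primitive, we search the $d$-element subsets of the $d+1$ rows for a basis whose solution satisfies the remaining row. By linear programming duality, one exists unless these rows are unsatisfiable.

Stop the algorithm of Theorem 5 after four times the bound on its expected number of steps, and simulate it with fair coins. This gives a Turing machine with an oracle for signs of minors, with running time $m^{O(1)}2^{O(\sqrt{n\log n})}$ and error probability at most $1/3$.

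*Fixing the coins.* We use Adleman's argument [1]. There are at most $K=2^{m+4n+1}$ minors. For fixed $A$, each is a constant or a linear form in $z\in\mathbb R^m$. An arrangement of $K$ hyperplanes in $\mathbb R^m$ has at most $(2K+1)^m$ faces, so only $2^{O(m(m+n))}$ different oracles occur.

Take the majority of $O(m(m+n))$ independent runs. By the Chernoff bound and the union bound, some choice of coins is correct for all these oracles at once. Fixing it yields a Boolean circuit with oracle gates which has the required size and is correct for all $z$.

*Simulating the oracle.* We run this circuit on flags. A query specifies an order $k$ and two $0/1$ matrices that select $k$ rows and $k$ columns. We provide one subprogram for each $k$.

A selected submatrix of $\hat A$ has the form $C=L\hat AL'$, where the entries of $L$ and $L'$ are given by flags. Using $\operatorname{sel}$, we compute $v\mapsto Cv$ with $(m+n)^{O(1)}$ instructions. Lemma 3 then gives $\det(C)M$. For a minor involving the column $\hat z$, we expand along that column and apply Lemma 3 to each cofactor, with $u$ the corresponding selected entry of $\hat z$.

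In both cases we obtain a value $v$ with the sign of the minor. The flags $\operatorname{sel}(v,M)$ and $\operatorname{sel}(-v,M)$ answer the query. Each oracle gate thus costs $(m+n)^{O(1)}$ instructions. ∎

Unlike Theorem 4, this proof does not give a deterministic construction of comparable cost. Choosing the coins at random produces, with high probability, terms that are correct for all $b$.

## 5 Relation to Other Methods

### 5.1 Fourier-Motzkin and FMplex

No choice of variable order, branching rule or redundancy test makes FM or FMplex polynomial, because their output must mention every facet of the projection. This is the familiar first part of the next theorem. The second part shows that $\max$ without sharing does not suffice for Theorem 6.

**Theorem 7.** *Let $k\ge2$, $m=k(n+1)$ and $K=k^{n+1}$. For each of the following properties, there is a system of $m$ weak constraints with $n$ quantified variables whose projection has that property.*

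1. *Every Boolean combination of linear constraints defining it has at least $K$ distinct atoms. Here the system has coefficients in $\{0,\pm1\}$.*
2. *Every quantifier-free formula defining it has at least $\sqrt K$ occurrences of variables, if its terms are trees over variables, constants, addition, rational multiples and $\max$.*

*Proof.* For $\beta\ge1$ consider
$$\beta^{\,ik^{j-1}}x_{j-1}+y_{j,i}\le x_j\qquad(j\in[n+1],\ 0\le i<k),$$
and quantify $x_1,\dots,x_n$. The projection is given by one inequality
$$\beta^{\ell}x_0+\sum_j\zeta_jy_{j,i_j}\le x_{n+1},\qquad\ell=\sum_ji_jk^{j-1},$$
for each tuple $(i_1,\dots,i_{n+1})$, with positive coefficients $\zeta_j$ depending on the tuple. Set $x_0$, $x_{n+1}$ and the $y_{j,i_j}$ to zero, and all other $y_{j,i}$ to $-1$. Then this inequality is tight and all others are strict. The projection thus has $K$ facets, one for each $\ell\in\{0,\dots,K-1\}$.

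Write the atoms of a defining formula as comparisons with zero. Replacing each $\max$ by one of its arguments turns a term into one of finitely many affine *pieces*. If no non-constant piece vanishes at a point, then near this point every piece is identically zero or bounded away from zero. By continuity, all terms have constant sign there. The boundary of the projection is therefore covered by the zero sets of non-constant pieces, so each facet hyperplane is one of these zero sets. With $\beta=1$, this proves part 1.

For part 2 take $\beta=K^{2K+1}$, and assume there are $d<\sqrt K$ occurrences of variables. Let $\omega\in\mathbb Q^d$ list, for each occurrence, the product of the scalars above it. Every coefficient of a variable in a piece is a subset sum of $\omega$. Comparing the coefficients of $x_0$ and $x_{n+1}$ shows that each $\beta^\ell$ is, up to sign, a quotient of two such sums.

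Apply Lemma 6 to $\omega$ with $H=d$. Since $\Gamma^2=d^{2d+2}<\beta$, each of its intervals contains at most one power of $\beta$. Hence $K\le d^2$, a contradiction. ∎

Part 2 uses exponentially long coefficients, so it does not show that sharing is necessary for Theorem 4.

### 5.2 Virtual Substitution and Skolem Functions

FMplex and virtual substitution insert symbolic candidate solutions into the input. One might try to reach polynomial size by letting a program select the right candidate. This fails because of denominators. A related argument for Presburger arithmetic appears in [2].

**Example 3.** Consider the system with parameters $y_1,\dots,y_k$ given by
$$|x_j|\le y_j,\qquad|x_j-x_0|\le1-y_j\quad(j\in[k]),\qquad\sum_{j=1}^k2^{j-1}x_j=1.$$
If $y$ lists the binary digits of $q\in[2^k-1]$, the unique solution has $x_0=1/q$. For a program computing $x_0$ from $(y,1)$, the number $D$ of Lemma 1 is therefore divisible by $\operatorname{lcm}(1,\dots,2^k-1)$. This is $2^{\Omega(2^k)}$ by Chebyshev's bound, so the program has length $\Omega(2^k)$.

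Thus symbolic solutions and optimal values can require exponential length on inputs for which Theorem 4 gives a polynomial formula. MaxElim avoids these denominators because it needs its residuals only up to a positive factor.

### 5.3 Tardos' Algorithm and Circuits for Optimization

Projecting the data, solving a rounded problem and discarding a constraint in each round is the scheme of Tardos [17]. Section 3 adapts it so that the right-hand side is handled only by linear operations and selections.

Max-terms are essentially ReLU networks. Hertrich and Sering [6] gave networks of polynomial size for maximum flows. The closest results to ours are those of Kolman, Koreček and Tiwary [8], and the concurrent results of Barez [3] and Black et al. [4], for which we follow the account in [8, Section 1.3]. They give polynomial-size circuits for the support functions of integral polytopes that admit efficient optimization. The result in [4] covers efficiently computable homogeneous continuous piecewise linear functions with short integer coefficients.

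Applied to the polytope $\{f\in[0,1]^m\mid A^Tf=0\}$, these results give the weak case of Theorem 4 when its vertices have a short common denominator. For general rational polytopes, [8, Theorem 1.2] retains a gate that solves a linear program, which for our purpose is a quantifier block. Theorem 4 needs neither a common denominator nor such a gate, since it determines only a sign. The bounds in these works also depend on bit lengths, whereas that of Theorem 6 does not.

Several of our devices occur there. Flags and clipping are used in [8, Lemma 3.2], and a majority of runs with shifted rounding is used in [3, 4]. Medians of shifted networks appear earlier in [11]. What we add is their combination with division-free row deletion, and the perturbation argument of Lemma 7, which works for an arbitrary tester.

## 6 Conclusion

Existential quantifiers can be eliminated from conjunctions of LRA constraints in polynomial time once the output may contain shared max-terms. Independently of the coefficients, the number of operations can be kept polynomial in $m$ and subexponential in $n$.

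These are asymptotic results. MaxElim has not been implemented, its polynomial has high degree, and FMplex has the better bound for small fixed $n$. We leave open whether a practical tester exists, and whether every matrix has a tester of size polynomial in $m$ and $n$ alone. By Theorem 3, the latter would give elimination formulas of such a size as well.
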